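\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\ip}[2]{\left\langle #1,\,#2\right\rangle}
\newcommand{\tn}[1]{\left\Vert #1\right\Vert_{\mathbb T}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Var}{Var}

\title{On the Cost of the Second Outlier in Real Robust Phase Retrieval\\ with Squared Magnitudes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
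We ask how many rows a real $m\times n$ matrix $A$ must have if minimizing $\norm{|Ax|^2-b}_1$ is to recover every signal, up to sign, in the presence of any $L$ outliers. The matrix may be designed freely. Aravkin, Burke and He showed that $O(n)$ Gaussian rows suffice even for a small fixed fraction of outliers, and an unrestricted decoder needs only $2n-1+2L$ rows. We show that for one outlier the answer is exactly $2n+1$, while for two outliers and large $n$ it lies between
\[
2n+c\,\frac{n}{\log^2 n}\qquad\text{and}\qquad 2n+C\,\frac{n}{\sqrt{\log n}} .
\]
More generally, for $2\le L\le n$ every matrix needs $2n+cn(\log L/\log n)^2$ rows, and for $2\le L\le c\sqrt{\log n}$ an explicit partial Fourier matrix with at most $2n+CLn/\sqrt{\log n}$ rows suffices. Gaussian matrices asymptotically need at least $(1+\pi/2)n$ rows for two outliers, and every matrix needs that many for $n^{1-o(1)}$ outliers. The construction takes its frequencies from a niveau set. The main lower bound comes from an entropy argument for a randomly perturbed resolvent.
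\end{abstract}

\section{Introduction}
In real phase retrieval one observes the squared magnitudes $|Ax_*|^2$, where $A\in\R^{m\times n}$ is known, and seeks $x_*\in\R^n$ up to sign. This is possible for all $x_*$ only if $m\ge 2n-1$, and a generic matrix with that many rows suffices \cite{BCE}. When the data $b$ differ from $|Ax_*|^2$ in a few unknown positions, a standard remedy \cite{DR} is to solve
\begin{equation}\label{eq:f2}
\min_x f_2(x):=\norm{|Ax|^2-b}_1 .
\end{equation}
We say that $A$ \emph{corrects $L$ outliers} if $\argmin f_2=\{x_*,-x_*\}$ for all $x_*$ and $b$ with $\norm{|Ax_*|^2-b}_0\le L$. Let $m_*(n,L)$ be the least number of rows of such a matrix.

Aravkin, Burke and He \cite{ABH} introduced the Absolute Range Property (2-ARP), which governs this kind of recovery. They proved that there are constants $c_0,s>0$ such that, when $m>c_0n$, the matrix $A$ corrects $sm$ outliers with high probability under the assumption
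\[
\mathrm{G:}\qquad\text{the entries of $A$ are independent standard normal variables.}
\]
Their theorem is modeled on the result of Cand\`es and Tao \cite{CT} for linear measurements. In the linear setting, error correction adds very little to the number of measurements: for fixed $L\ge2$, the $\ell_1$ decoder needs $n+\Theta(\log n)$ rows \cite{LN}. Error correction is also cheap in phase retrieval if the decoder is unrestricted. If any $n$ rows of $A$ are independent, then $|Ax|^2$ and $|Ay|^2$ differ in at least $m-2n+2$ positions whenever $x\ne\pm y$, so $2n-1+2L$ rows are enough. It is therefore natural to ask how close $c_0n$ can be brought to $2n$, if necessary by giving up Assumption G.

\medskip\noindent
{\bf Contributions.} The answer changes abruptly between one outlier and two.
\begin{enumerate}
\item One outlier costs nothing beyond the counting bound: $m_*(n,1)=2n+1$ for all $n$ (Theorem \ref{thm:one}).
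\item For $2\le L\le c\sqrt{\log n}$, an explicit matrix gives
\[
m_*(n,L)\le 2n+C\,\frac{Ln}{\sqrt{\log n}}\qquad\text{(Theorem \ref{thm:upper})}.
\]
In particular, any fixed number of outliers can be corrected with $(2+o(1))n$ measurements.
\item For $2\le L\le n$,
\[
m_*(n,L)\ge 2n+c\,n\Big(\frac{\log L}{\log n}\Big)^2\qquad\text{(Theorem \ref{thm:lower})}.
\]
This is our main result. Below this number of rows, every matrix of rank $n$ admits an instance in which $x_*$ is not even a minimizer of $f_2$.
\item If $L\ge n^{1-o(1)}$, every matrix needs $m\ge(1+\pi/2-o(1))n$ (Theorem \ref{thm:many}). Under Assumption G this already holds for $L=2$ (Proposition \ref{prop:gauss}).
\end{enumerate}
By items 2 and 3, the second outlier costs $n/(\log n)^{\Theta(1)}$ measurements, as opposed to $\Theta(\log n)$ in the linear problem. By item 4, no choice of matrices brings the constant $c_0$ of \cite[Lemma 4.2]{ABH} below $1+\pi/2\approx2.57$. We do not determine the exact power of the logarithm.

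Earlier results on outliers treat random matrices with a large or unspecified ratio $m/n$ \cite{ABH,DR,Hand}. The sharpest are those of Huang, Li and Xu \cite{HLX}, who show that under Assumption G the fraction of outliers that \eqref{eq:f2} tolerates tends to about $0.1185$ as $m/n\to\infty$. Bounds valid for all matrices are known for condition numbers \cite{PHH,XXX}, and the stability of Gaussian matrices for $m/n>2$ is studied in \cite{BCMN}. None of these results decides whether \eqref{eq:f2} can correct outliers near $m=2n$. We know of no earlier lower bound on $m_*(n,2)-2n$ that grows like a power of $n$.

Several ideas used here come from elsewhere. Sampling polynomials is a known way to build small phase retrieval matrices \cite{BH}. Our frequency set is a variant of Ruzsa's niveau sets \cite{Ruzsa}, and its size is estimated by Erd\H os's antichain argument \cite{Erdos}. The lower bound is inspired by the entropy method for random walks \cite{BDKY,KV}, and it uses a determinantal weight related to those in \cite{DW,Lyons}.

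Section \ref{sec:road} outlines the proofs. Section \ref{sec:one} treats one outlier, Section \ref{sec:upper} gives the construction, and Section \ref{sec:lower} proves the main lower bound. Section \ref{sec:many} concerns the constant $1+\pi/2$. Five technical lemmas are proved in the appendix.

\subsection{Notation}
The letters $c,C,C_1$ denote positive universal constants, and $c,C$ may change from line to line. Absolute values, squares and minima of vectors are taken entrywise, and $u\odot v$ is the entrywise product. For $T\subseteq[m]$, the vector $w_T$ agrees with $w$ on $T$ and vanishes elsewhere. We write $\norm{\cdot}$ for the Euclidean norm and $e_i$ for the coordinate vectors. Matrices carry the Frobenius inner product and its norm $\norm{\cdot}_F$. Finally, $\mathrm e(t)=\exp(2\pi\sqrt{-1}\,t)$, and $\tn{t}$ is the distance from $t$ to $\Z$.

\section{The Roadmap}\label{sec:road}
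Let $V\subseteq\R^m$ be the range of $A$. Since
\begin{equation}\label{eq:prod}
|Ax|^2-|Ay|^2=A(x-y)\odot A(x+y),
\end{equation}
the case $p=2$ of \cite[Definition 2.1]{ABH} can be written as follows.

\begin{definition}[2-ARP and weak 2-ARP]
The matrix $A$ has the 2-ARP of order $L$ for $\psi\in(0,1)$ if
\begin{equation}\label{eq:arp}
\norm{(u\odot v)_T}_1\le\psi\norm{(u\odot v)_{T^c}}_1\qquad\forall\,u,v\in V\text{ and }|T|\le L .
\end{equation}
It has the \emph{weak} 2-ARP of order $L$ if \eqref{eq:arp} holds with $\psi=1$.
\end{definition}

For the upper bounds, $V$ consists of functions on $\Z_m$ with frequencies in a set $\Lambda$. Products then have frequencies in $\Lambda+\Lambda$, and every frequency outside $\Lambda+\Lambda$ gives a linear relation that all products satisfy. Two such relations suffice for one outlier. For more outliers the relations must distinguish any two points of $\Z_m$, although $\Lambda$ has density almost $1/2$. A niveau set meets both demands.

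For the lower bound, observe that \eqref{eq:arp} persists when $u$ is multiplied by a positive diagonal matrix and $v$ by its inverse. If $m$ is close to $2n$, then \eqref{eq:arp} is nearly an equality at a typical single coordinate, for every such scaling. With a second coordinate available, this forces distinct rows of the projection onto the scaled space to be nearly disjointly supported. We then scale at random. Informally, a row of the projection now describes the endpoint of a walk with about $1/\gamma$ steps, where $\gamma$ is a parameter. Near disjointness makes this distribution spread at each step, which cannot continue for much more than $\log m$ steps. The proof implements this picture by thresholding the entries of a resolvent.

The two programs are
\begin{align*}
&\text{niveau set}\ \overset{\text{Lem \ref{lem:niveau}}}{\Longrightarrow}\ \text{missing frequencies}\ \overset{\text{Thm \ref{thm:upper}}}{\Longrightarrow}\ \text{2-ARP}\ \overset{\text{Lem \ref{lem:char}}}{\Longrightarrow}\ \text{recovery},\\
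&\text{recovery}\ \overset{\text{Lem \ref{lem:char}}}{\Longrightarrow}\ \text{weak 2-ARP}\ \overset{\text{Lem \ref{lem:overlap}}}{\Longrightarrow}\ \text{small overlaps}\ \overset{\text{Thm \ref{thm:lower}}}{\Longrightarrow}\ m-2n\text{ is large}.
\end{align*}

\section{Global minimization with one outlier}\label{sec:one}
The following lemma is the usual null space argument. The last assertion of part (b) is contained in \cite[Theorem 3.2]{ABH}.

\begin{lemma}\label{lem:char}
\begin{enumerate}
\item[(a)] If $x_*\in\argmin f_2$ whenever $\norm{|Ax_*|^2-b}_0\le L$, then $A$ has the weak 2-ARP of order $L$.
\item[(b)] $A$ corrects $L$ outliers if and only if $w=Ax\odot Ay$ satisfies $\norm{w_T}_1<\norm{w_{T^c}}_1$ for all nonzero $x,y$ and all $|T|\le L$. This holds if $A$ has the 2-ARP of order $L$ and every such $w$ is nonzero.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $w=|Ax|^2-|Ay|^2$. Take $b=|Ay|^2$ on $T$ and $b=|Ax|^2$ off $T$. The residual at $x$ is supported in $T$, and $f_2(x)=\norm{w_T}_1$, $f_2(y)=\norm{w_{T^c}}_1$. Conversely, for any $b$ whose residual at $x$ is supported in $T$, the triangle inequality gives $f_2(y)-f_2(x)\ge\norm{w_{T^c}}_1-\norm{w_T}_1$. Both parts now follow from \eqref{eq:prod}.
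\end{proof}

\begin{theorem}\label{thm:one}
For every $n\ge1$, $m_*(n,1)=2n+1$.
\end{theorem}
\begin{proof}
If $m\le2n$, choose nonzero $x,y$ such that $Ax$ and $Ay$ vanish on two sets of at most $n-1$ coordinates which together miss at most two coordinates. Then $Ax\odot Ay$ has at most two nonzero entries. Taking $T$ to index the larger in modulus violates the criterion in Lemma \ref{lem:char}(b).

Now let $m=2n+1$ and $t_j=\pi j/m$ for $0\le j<m$. Let $Ax$ list the values at $(\cos t_j,\sin t_j)$ of the binary form of degree $n-1$ with coefficient vector $x$. For nonzero $x,y$, the vector $w=Ax\odot Ay$ samples a nonzero form of degree $2n-2$. Such a form has at most $2n-2$ zeros in $[0,\pi)$, so $w\neq0$. Moreover, $w_j$ is a combination of the functions $\mathrm e(\nu j/m)$ with $|\nu|\le n-1$. Hence $\sum_jw_j\mathrm e(\omega j/m)=0$ for $\omega=n$ and $\omega=n+1$, and so for each $i$,
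\[
\sum_jw_j\,\mathrm e(nj/m)\,\frac{1+\mathrm e((j-i)/m)}{2}=0 .
\]
The last factor equals $1$ at $j=i$ and has modulus at most $\cos(\pi/m)$ elsewhere. Thus \eqref{eq:arp} holds with $L=1$ and $\psi=\cos(\pi/m)$.
\end{proof}

\section{Niveau sets $\Longrightarrow$ 2-ARP}\label{sec:upper}
Let $m$ be a large prime and $D=\lfloor\log_3m\rfloor$. For $t\in\R$ and $\omega\in\Z_m$, set
\[
F(t)=\sum_{l=0}^{D-1}\cos(2\pi3^lt),\qquad N(\omega)=\sum_{l=0}^{D-1}\tn{3^l\omega/m}.
\]
Both functions are even, $N$ is subadditive, and
\begin{equation}\label{eq:F}
F(t+\tfrac12)=-F(t),\qquad|F'|\le\pi m,\qquad|F(t+\omega/m)-F(t)|\le2\pi N(\omega).
\end{equation}
We need two technical lemmas, whose proofs are in Section \ref{sec:app}.

\begin{lemma}\label{lem:anti}
If $t$ is uniform on $[0,1)$, then $F(t)$ lies in any given interval of length $1$ with probability at most $C/\sqrt D$.
\end{lemma}

\begin{lemma}\label{lem:sep}
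There is a set $\Omega\subseteq\Z_m$ with $|\Omega|\le2D+2$ and $N\le3/2$ on $\Omega$ such that every nonzero $d\in\Z_m$ satisfies $\tn{\omega d/m}\ge1/4$ for some $\omega\in\Omega$.
\end{lemma}

Our frequency set is
\[
\Lambda=\{\lambda\in\Z_m:\ F(\lambda/m)>11L\}=-\Lambda .
\]
Put $\omega_0=(m+1)/2$.

\begin{lemma}[Niveau set $\Longrightarrow$ missing frequencies]\label{lem:niveau}
If $N(\omega)\le3L$, then $\omega_0+\omega\notin\Lambda+\Lambda$. Moreover,
\[
\tfrac12-C_1L/\sqrt D\le|\Lambda|/m\le\tfrac12 .
\]
\end{lemma}
\begin{proof}
Suppose $\lambda+\lambda'=\omega_0+\omega$. Since $\omega_0/m=\frac12+\frac1{2m}$, \eqref{eq:F} gives
\[
F(\lambda/m)+F(\lambda'/m)\le\pi/2+6\pi L<22L,
\]
so $\lambda$ and $\lambda'$ are not both in $\Lambda$. In particular, $\Lambda$ and $\omega_0-\Lambda$ are disjoint, whence $|\Lambda|\le m/2$.

If $F(t)>11L+\pi$, then $\lfloor mt\rfloor\in\Lambda$ by \eqref{eq:F}. For uniform $t$ the law of $F(t)$ is symmetric, so Lemma \ref{lem:anti} shows that this event has probability at least $\frac12-C_1L/\sqrt D$.
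\end{proof}

\begin{theorem}\label{thm:upper}
There are $c,C>0$ such that, for $2\le L\le c\sqrt{\log n}$, some real matrix with $n$ columns and
\[
m\le2n+CLn/\sqrt{\log n}
\]
rows corrects $L$ outliers. It has the 2-ARP of order $L$ for $\psi=1-1/(4\lfloor\log_3m\rfloor+4)$.
\end{theorem}
\begin{proof}
Let $\eta=L/\sqrt{\log_3n}$. If $c$ is small, then $n$ is large and $\eta\le1/(4C_1)$. By the prime number theorem in the form $\pi(x)=x/\log x+O(x/\log^2x)$, there is a prime $m$ between $(2+8C_1\eta)n$ and $(2+16C_1\eta)n$. Taking $C_1$ twice as large as in Lemma \ref{lem:niveau}, we get
\[
|\Lambda|\ge(2+8C_1\eta)(\tfrac12-C_1\eta)n\ge n .
\]
The real functions on $\Z_m$ with frequencies in $\Lambda$ form a space of dimension $|\Lambda|$, with a basis of sines and cosines. Take any $n$ of these basis functions as the columns of $A$.

We first check that products are nonzero. On a cyclic group of prime order $m$, every nonzero function satisfies $|\mathrm{supp}\,u|+|\mathrm{supp}\,\hat u|\ge m+1$ \cite[Theorem 1.1]{Tao}. Hence every nonzero $u\in V$ has more than $m/2$ nonzero entries, and any two such vectors have a nonzero product.

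Next let $w=u\odot v$ with $u,v\in V$. Say that a function on $\Z_m$ has \emph{degree} at most $t$ if all its frequencies satisfy $N(\omega)\le t$. Degree is subadditive under multiplication. The frequencies of $w$ lie in the symmetric set $\Lambda+\Lambda$, so Lemma \ref{lem:niveau} yields
\begin{equation}\label{eq:rel}
\sum_{z\in\Z_m}w_z\,\mathrm e(\omega_0z/m)\,\varphi(z)=0\qquad\text{whenever $\varphi$ has degree at most $3L$.}
\end{equation}

Fix $T\subseteq\Z_m$ with $|T|\le L$. For each pair $\{i,j\}\subseteq T$, listed in one chosen order, use Lemma \ref{lem:sep} to pick $\omega\in\Omega$ with $\kappa:=\cos(2\pi\omega(j-i)/m)\le0$. Define
\[
\chi_{ij}(z)=\Big(\frac{\cos(2\pi\omega(z-i)/m)-\kappa}{1-\kappa}\Big)^2,\qquad\chi_{ji}=1-\chi_{ij}.
\]
In either order, $0\le\chi_{ij}\le1$, $\chi_{ij}(i)=1$ and $\chi_{ij}(j)=0$, and the degree is at most $3$. Also let
\[
\chi_i(z)=\frac1{|\Omega|}\sum_{\omega\in\Omega}\cos^2\big(\pi\omega(z-i)/m\big).
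\]
This function has degree at most $3/2$ and equals $1$ at $i$. By Lemma \ref{lem:sep}, it is at most $1-1/(2|\Omega|)\le\psi$ at every other point.

The function $\varphi_i=\chi_i\prod_{j\in T\setminus\{i\}}\chi_{ij}$ is nonnegative, has degree at most $3L$, equals $1$ at $i$, and vanishes on $T\setminus\{i\}$. By \eqref{eq:rel},
\begin{equation}\label{eq:each}
|w_i|\le\sum_{z\notin T}|w_z|\varphi_i(z)\qquad(i\in T).
\end{equation}
For fixed $z$, consider a tournament on $T$ with independent games in which $i$ beats $j$ with probability $\chi_{ij}(z)$. At most one player wins every game, so $\sum_i\prod_{j\ne i}\chi_{ij}(z)\le1$. Therefore $\sum_i\varphi_i(z)\le\psi$ for $z\notin T$. Summing \eqref{eq:each} over $i$ proves \eqref{eq:arp}, and Lemma \ref{lem:char}(b) finishes the proof.
\end{proof}

\section{Weak 2-ARP $\Longrightarrow$ small overlaps $\Longrightarrow$ excess measurements}\label{sec:lower}
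Throughout this section $A$ has rank $n$ and has the weak 2-ARP of order $L$, where $2\le L\le n$. Deleting zero rows preserves these hypotheses and lowers $m$, so we assume there are none. Put
\[
k=m-2n,\qquad S=2P_V-I,
\]
where $P_V$ is the orthogonal projection onto $V$. Thus $S$ is symmetric and $S^2=I$.

Fix $\gamma\in(0,1)$ and let $r=\sqrt{1-\gamma}$. For $\xi\in\{-r,r\}^m$ write $\Xi=\mathrm{diag}(\xi)$. Let $P$ and $P'$ be the orthogonal projections onto $(I-\Xi)V$ and $(I+\Xi)V$. Since $(I-\Xi)(I+\Xi)=\gamma I$, inequality \eqref{eq:arp} with $\psi=1$ holds for all $u$ in the range of $P$ and $v$ in the range of $P'$.

As $S$ is orthogonal and $r<1$, we may also define the symmetric matrix
\[
M=(S-\Xi)^{-1}.
\]
Let $M_i$ be its $i$th row, and let $g_i=M_i/\norm{M_i}$, with entries $g_{il}$.

Three more technical lemmas are proved in Section \ref{sec:app}.

\begin{lemma}\label{lem:id}
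We have $2P-I=\gamma M-\Xi$. The weights $2^{-m}\det(I-S\Xi)$ are positive and sum to $1$.

Let $\xi$ be random with these weights, and fix $i$. Let $\E_i$ denote expectation conditional on $(\xi_j)_{j\ne i}$. Let $\pi_\pm$ be the conditional probabilities of $\xi_i=\pm r$, and let a superscript $\pm$ denote evaluation at $\xi_i=\pm r$. Then $g_i$ does not depend on $\xi_i$, and for every function $Z$ of $\xi$,
\begin{gather}
\E_i\norm{M_i}^2=1/\gamma,\label{eq:id1}\\
M^+-M^-=(2r/\gamma)\,g_ig_i^T,\label{eq:id2}\\
\E_i\big[\xi_i\norm{M_i}Z\big]=r\sqrt{\pi_+\pi_-/\gamma}\;(Z^+-Z^-).\label{eq:id3}
\end{gather}
\end{lemma}

\begin{lemma}\label{lem:rad}
For independent uniform signs $\epsilon_i$ and real numbers $c_i$,
\[
\Var\Big|\sum_i\epsilon_ic_i\Big|\ge\frac1{576}\Big(\sum_ic_i^2-\max_ic_i^2\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:sum}
Let $K\ge\sqrt2$, $\theta_t=K^{-t}$ and $x,y\ge0$. Then
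\[
\sum_{t\ge1:\ \theta_t<y}\min(x,K\theta_t)\,(x+\theta_t)\le8\big(x\min(x,Ky)+xy\big).
\]
\end{lemma}

\subsection{Weak 2-ARP $\Longrightarrow$ small overlaps}
We first record what the weak 2-ARP says about $S$ itself.

\begin{lemma}\label{lem:star}
The numbers $s_j=-S_{jj}$ sum to $k$. If $j\in T$ and $|T|\le L$, then $\sum_{i\in T}S_{ij}^2\le s_j$.
\end{lemma}
\begin{proof}
The trace of $S$ is $2n-m$. Taking $u=v$ in \eqref{eq:arp} gives $\norm{u_T}^2\le\frac12\norm u^2$ on $V$. Hence the $T\times T$ block of $P_V$ has spectrum in $[0,\frac12]$, and the block $B$ of $-S$ has spectrum in $[0,1]$. Therefore $(B^2)_{jj}\le B_{jj}$.
\end{proof}

Now consider a scaling $\xi$. The diagonal entries $h_i=P_{ii}$ lie in $(0,1)$, because $A$ has no zero row and the weak 2-ARP excludes $e_i\in V$. Write
\[
\frac{Pe_i}{\sqrt{h_i(1-h_i)}}=\rho_ie_i+q_i,\qquad\rho_i=\sqrt{\frac{h_i}{1-h_i}},
\]
so that $q_i$ is a unit vector with $q_{ii}=0$. Define $h_i',\rho_i',q_i'$ from $P'$ in the same way, and set
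\[
\sigma_i=1-(\rho_i\rho_i')^2 .
\]

\begin{lemma}\label{lem:disj}
For every $\xi$ the following hold.
\begin{enumerate}
\item[(a)] $\sigma_i\in[0,1]$, $\sigma_i$ does not depend on $\xi_i$, and $\sum_i\sigma_ih_i(1-h_i)\le k$.
\item[(b)] If $|T|\le L$ and $\alpha_i\ge0$ for $i\in T$, then
\[
\sum_{l=1}^m\Big(\sum_{i\in T}\alpha_iq_{il}^2-\max_{i\in T}\alpha_iq_{il}^2\Big)\le C\sum_{i\in T}\alpha_i\sigma_i .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume $\sum\alpha_i=1$. With independent uniform signs $\epsilon_i,\epsilon_i'$, let
\[
u=\sum_{i\in T}\epsilon_i\sqrt{\alpha_i}\,(\rho_ie_i+q_i),\qquad v=\sum_{i\in T}\epsilon_i'\sqrt{\alpha_i}\,(\rho_i'e_i+q_i').
\]
In this proof expectations refer to these signs only. For $i\in T$, Jensen's inequality gives $\E|u_i|\ge\sqrt{\alpha_i}\rho_i$ and $\E|v_i|\ge\sqrt{\alpha_i}\rho_i'$. Also $\sum_{l\notin T}\E v_l^2\le1$. Averaging \eqref{eq:arp} and applying the Cauchy--Schwarz inequality, we obtain
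\begin{equation}\label{eq:key}
\sum_{i\in T}\alpha_i\rho_i\rho_i'\le\sum_{l\notin T}\E|u_l|\,\E|v_l|\le\Big(\sum_{l\notin T}(\E|u_l|)^2\Big)^{1/2}.
\end{equation}

(a) For $T=\{i\}$, \eqref{eq:key} reads $\rho_i\rho_i'\le1$. Thus $\sigma_i\in[0,1]$ and $h_i+h_i'\le1$. Consequently,
\[
\sigma_ih_i(1-h_i)\le\sigma_i(1-h_i')(1-h_i)=1-h_i-h_i',
\]
and the right side sums to $k$. The number $\rho_i$ is the maximum of $|u_i|/\norm{u_{[m]\setminus\{i\}}}$ over the range of $P$. Changing the sign of $\xi_i$ therefore multiplies $\rho_i$ by $(1+\xi_i)/(1-\xi_i)$ and $\rho_i'$ by the reciprocal, which leaves $\sigma_i$ unchanged.

(b) Since $\rho_i\rho_i'\ge1-\sigma_i$, \eqref{eq:key} gives $\sum_{l\notin T}(\E|u_l|)^2\ge1-2\sum\alpha_i\sigma_i$. Subtract this from the identity $\sum_l\sum_i\alpha_iq_{il}^2=1$ to get
\[
\sum_{l\in T}\sum_{i\in T}\alpha_iq_{il}^2+\sum_{l\notin T}\Var|u_l|\le2\sum_{i\in T}\alpha_i\sigma_i .
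\]
Now apply Lemma \ref{lem:rad} to each $l\notin T$.
\end{proof}

From here on $\xi$ has the law in Lemma \ref{lem:id}, and $K=\sqrt L$. Define the \emph{overlap} of two rows of $M$ by
\[
O_{ij}=\norm{\min(|g_i|,K|g_j|)}+\ip{|g_i|}{|g_j|}\le2 .
\]

\begin{lemma}[Weak 2-ARP $\Longrightarrow$ small overlaps]\label{lem:overlap}
$\displaystyle\E\sum_{i,j}S_{ij}^2O_{ij}^2\le Ck/\gamma$.
\end{lemma}
\begin{proof}
Let $g_i^\circ$ be $g_i$ with its $i$th entry replaced by $0$, and let $\tau_i=\norm{g_i^\circ}^2\sigma_i$. This number does not depend on $\xi_i$. The identity $2P-I=\gamma M-\Xi$ gives
\[
2\sqrt{h_i(1-h_i)}\;q_i=\gamma\norm{M_i}\,g_i^\circ .
\]
By Lemma \ref{lem:disj}(a), $\gamma^2\sum_i\norm{M_i}^2\tau_i\le4k$. Taking expectations and using \eqref{eq:id1},
\begin{equation}\label{eq:tau}
\E\sum_i\tau_i\le4k/\gamma .
\end{equation}
Moreover $g_i^\circ=\norm{g_i^\circ}q_i$, so Lemma \ref{lem:disj}(b) remains true with $(g_i^\circ,\tau_i)$ in place of $(q_i,\sigma_i)$. By \eqref{eq:tau}, it suffices to prove for each $\xi$ that
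\begin{equation}\label{eq:pointwise}
\sum_{i,j}S_{ij}^2O_{ij}^2\le C\Big(k+\sum_i\tau_i\Big).
\end{equation}
The terms with $i=j$ contribute at most $4k$ by Lemma \ref{lem:star}. For $i\ne j$, separating the coordinates $i$ and $j$ gives
\[
O_{ij}\le2|g_{ij}|+2\min(1,K|g_{ji}|)+\ip{|g_i^\circ|}{|g_j^\circ|}+\norm{\min(|g_i^\circ|,K|g_j^\circ|)} .
\]
We bound the contribution of the square of each term, using that the rows and columns of $S$ are unit vectors.

\emph{First term.} Lemma \ref{lem:star} gives $S_{ij}^2\le s_i$. Since $g_i$ is a unit vector, $\sum_{i\neq j}S_{ij}^2g_{ij}^2\le k$.

\emph{Second term.} Fix $j$. The $L-1$ largest of the numbers $S_{ij}^2$, $i\ne j$, sum to at most $s_j$, so each remaining one is at most $s_j/(L-1)$. Hence
\[
\sum_{i\ne j}S_{ij}^2\min(1,Lg_{ji}^2)\le s_j+\frac{L}{L-1}s_j\le3s_j .
\]

\emph{Third term.} Apply Lemma \ref{lem:disj}(b) to $T=\{i,j\}$ with weights $t$ and $1/t$. Together with the trivial bound, it gives
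\[
\sum_l\min\big(t(g^\circ_{il})^2,\,t^{-1}(g^\circ_{jl})^2\big)\le\min\big\{t,\ t^{-1},\ C(t+t^{-1})(\tau_i+\tau_j)\big\}.
\]
Integrate over $t>0$ against $dt/t$, using $\int_0^\infty\min(tx^2,y^2/t)\,dt/t=2|xy|$. The result is $\ip{|g_i^\circ|}{|g_j^\circ|}\le C\sqrt{\tau_i+\tau_j}$, so this term contributes at most $C\sum_i\tau_i$.

\emph{Fourth term.} Let $o_{ij}\le1$ be its square. Fix $j$ and a set $T'$ of $L-1$ other indices. Apply Lemma \ref{lem:disj}(b) to $T'\cup\{j\}$, with weight $1$ on $T'$ and weight $K^2=L$ at $j$. For nonnegative numbers $x_i$ and $y$, the sum of all of them minus the largest is at least $\sum_i\min(x_i,y)$. Therefore
\[
\sum_{i\in T'}o_{ij}\le C\Big(\sum_{i\in T'}\tau_i+L\tau_j\Big)\le C\sum_{i\in T'}(\tau_i+2\tau_j).
\]
It follows that fewer than $L-1$ indices $i\ne j$ satisfy $o_{ij}>C(\tau_i+2\tau_j)$. By Lemma \ref{lem:star}, these indices contribute at most $s_j$ to $\sum_iS_{ij}^2o_{ij}$. All other pairs together contribute at most $3C\sum_i\tau_i$. This proves \eqref{eq:pointwise}.
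\end{proof}

\subsection{Small overlaps $\Longrightarrow$ excess measurements}

\begin{theorem}\label{thm:lower}
There is $c>0$ such that, if $2\le L\le n$ and $A\in\R^{m\times n}$ has rank $n$ and the weak 2-ARP of order $L$, then
\[
m\ge2n+c\,n\Big(\frac{\log L}{\log n}\Big)^2 .
\]
In particular, this bound holds for $m_*(n,L)$. For any matrix of rank $n$ that violates it, there are $x_*$ and $b\ge0$ with $\norm{|Ax_*|^2-b}_0\le L$ and $x_*\notin\argmin f_2$.
\end{theorem}
\begin{proof}
Let
\[
J=\Big\lceil\frac{\log(4m)}{\log L}\Big\rceil,\qquad\gamma=\frac1{8J},\qquad\theta_t=K^{-t}\quad(0\le t\le J),
\]
so that $\theta_0=1$ and $\theta_J\le1/(2\sqrt m)$. Define, entrywise,
\[
\clip_\theta(x)=\mathrm{sgn}(x)\min(|x|,\theta),\qquad\soft_\theta(x)=x-\clip_\theta(x).
\]
Split $M=W_t+Y_t$, where the $i$th rows of $W_t$ and $Y_t$ are $\norm{M_i}\soft_{\theta_t}(g_i)$ and $\norm{M_i}\clip_{\theta_t}(g_i)$. Put $d_t=\E\norm{W_t}_F^2$.

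We have $d_0=0$. Also $\norm{\soft_{\theta_J}(g_i)}\ge1-\sqrt m\,\theta_J\ge\frac12$, so \eqref{eq:id1} gives
\begin{equation}\label{eq:dJ}
d_J\ge\frac m{4\gamma}.
\end{equation}

\emph{Step 1: the increment from one level to the next.} Entrywise $W_tY_t\ge0$, so $\norm{W_t}_F^2\le\ip{W_t}{M}$. Since $S$ is orthogonal and $SM=I+\Xi M$,
\[
\ip{W_t}{M}=\ip{SW_t}{I+\Xi W_{t-1}}+\ip{SW_t}{\Xi Y_{t-1}} .
\]
Each diagonal entry of $\Xi W_{t-1}$ has mean zero, by \eqref{eq:id3} and the fact that $g_i$ does not depend on $\xi_i$. Hence $\E\norm{I+\Xi W_{t-1}}_F^2=m+r^2d_{t-1}$. Writing $R_t=\E\ip{SW_t}{\Xi Y_{t-1}}$, we get
\[
d_t\le\tfrac12(d_t+m+d_{t-1})+R_t,\qquad\text{that is,}\qquad d_t\le d_{t-1}+m+2R_t .
\]
Sum over $t$ and compare with \eqref{eq:dJ}. As $J=1/(8\gamma)$,
\begin{equation}\label{eq:flux}
\frac m{16\gamma}\le\sum_{t=1}^J|R_t| .
\end{equation}

\emph{Step 2: bounding $R_t$ by overlaps.} Expanding the inner product,
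\[
R_t=\sum_{i,j}S_{ij}\,\E\Big[\xi_i\norm{M_i}\sum_l\clip_{K\theta_t}(g_{il})\,(W_t)_{jl}\Big].
\]
For each $i$ we use \eqref{eq:id3}, with the superscripts $\pm$ referring to $\xi_i$. Note that
\[
(W_t)_{jl}=\soft_{\theta_t\norm{M_j}}(M_{jl}),
\]
and that $\soft_\theta(x)$ is $1$-Lipschitz in $x$ and in $\theta$. By \eqref{eq:id2}, $M_j^+-M_j^-=(2r/\gamma)g_{ij}g_i$. Finally, $(W_t)_{jl}$ vanishes unless $|g_{jl}|>\theta_t$. These three facts give
\[
\big|(W_t)^+_{jl}-(W_t)^-_{jl}\big|\le\frac2\gamma\,|g_{ij}|\,\big(|g_{il}|+\theta_t\big)\sum_\pm\mathbf 1\{|g^\pm_{jl}|>\theta_t\}.
\]
Multiply by $\min(|g_{il}|,K\theta_t)$ and sum over $t$, using Lemma \ref{lem:sum} with $x=|g_{il}|$ and $y=|g^\pm_{jl}|$. Then sum over $l$, using the Cauchy--Schwarz inequality and $\norm{g_i}=1$. The total is at most $(16/\gamma)|g_{ij}|(O_{ij}^++O_{ij}^-)$. Moreover,
\[
\sqrt{\pi_+\pi_-}\,(O_{ij}^++O_{ij}^-)\le\sum_\pm\sqrt{\pi_\pm}\,O^\pm_{ij}\le\big(2\,\E_iO_{ij}^2\big)^{1/2}.
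\]
Therefore
\begin{align*}
\sum_{t=1}^J|R_t|&\le C\gamma^{-3/2}\sum_{i,j}\E\Big[|g_{ij}|\,|S_{ij}|\,\big(\E_iO_{ij}^2\big)^{1/2}\Big]\\
&\le C\gamma^{-3/2}\Big(\E\sum_{i,j}g_{ij}^2\Big)^{1/2}\Big(\E\sum_{i,j}S_{ij}^2O_{ij}^2\Big)^{1/2}\le C\gamma^{-2}\sqrt{mk},
\end{align*}
where the last inequality is Lemma \ref{lem:overlap}.

\emph{Step 3: conclusion.} Combining this with \eqref{eq:flux} yields $k\ge c\gamma^2m\ge c\,m/J^2$. If $m\le3n$, then $J\le C\log n/\log L$ and the bound follows. If $m>3n$, it holds for any $c\le1$. A matrix that corrects $L$ outliers has rank $n$, so the remaining assertions follow from Lemma \ref{lem:char} and its proof.
\end{proof}

\section{Assumption G and many outliers}\label{sec:many}
For two independent centered Gaussian variables of the same variance, the mean absolute product is $2/\pi$ times that variance. This loss produces the constant in both results of this section. In this section $P$ denotes the projection onto $V$.

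\begin{proposition}\label{prop:gauss}
Under Assumption G, if $m/n\to R\in[2,1+\pi/2)$, then $A$ fails the weak 2-ARP of order $2$ with probability tending to $1$.
\end{proposition}
\begin{proof}
Let $h=1/R$, $T=\{1,2\}$, $u=P(e_1+e_2)$ and $v=P(e_1-e_2)$. All limits below are in probability. The space $V$ is uniformly distributed, so the $T\times T$ block of $P$ tends to $hI$. Thus $\norm{(u\odot v)_T}_1\to2h^2$.

Because $P^2=P$, the Gram matrix of $(u_{T^c},v_{T^c})$ tends to $2h(1-h)I$. The law of this pair is invariant under rotations of $\R^{m-2}$. Comparing it with a pair of independent Gaussian vectors, the law of large numbers gives $\norm{(u\odot v)_{T^c}}_1\to\frac2\pi\cdot2h(1-h)$. This is less than $2h^2$ when $R<1+\pi/2$.
\end{proof}

\begin{theorem}\label{thm:many}
Let $A\in\R^{m\times n}$ run through a sequence of matrices of rank $n\to\infty$ having the weak 2-ARP of order $L$, where $\liminf\log L/\log n\ge1$. Then $\liminf m/n\ge1+\pi/2$.
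\end{theorem}
\begin{proof}
We may pass to a subsequence with $m\le3n$. Let $Q=(m/L)\log m$. Then $Q\to\infty$ and $\log Q=o(\log m)$.

Consider the disjoint intervals $(\delta/Q,\delta Q]$, where $\delta=Q^{-2t}$ and $1\le t\le\log m/(4\log Q)$. Their number tends to infinity, while $\sum_{i,j}P_{ij}^2=n$. Hence for one such $\delta$ the numbers
\[
\mu_j=\sum_iP_{ij}^2\,\mathbf 1\{\delta/Q<P_{ij}^2\le\delta Q\}
\]
satisfy $\sum_j\mu_j=o(m)$. Note that $\delta m\ge\sqrt m$. Set
\[
H_j=\{j\}\cup\{i:P_{ij}^2>\delta Q\},\qquad\eta_j=\sum_{i\in H_j}P_{ij}^2\ge P_{jj}^2 .
\]
Then $\delta|H_j|\le\delta+1/Q\le2/Q$.

Let $\beta_i$ be Bernoulli variables of mean $\delta$ and let $\epsilon_i,\epsilon_i'$ be uniform signs, all independent. Define
\[
u=P(\beta\odot\epsilon),\qquad v=P(\beta\odot\epsilon'),\qquad T=\{j:\beta_i=1\text{ for some }i\in H_j\},
\]
and $\Delta=\norm{(u\odot v)_T}_1-\norm{(u\odot v)_{T^c}}_1$. We have $\E|T|\le2m/Q=o(L)$. If $|T|\le L$, then $\Delta\le0$, and in all cases $\Delta\le\norm u\norm v\le\sum_i\beta_i$. By the Cauchy--Schwarz and Markov inequalities,
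\begin{equation}\label{eq:Dup}
\E\Delta\le o(\delta m).
\end{equation}

We now bound $\E\Delta$ from below. Given $\beta$ with $\beta_i=1$, Jensen's inequality gives $\E(|u_jv_j|\mid\beta)\ge P_{ij}^2$. Summing over the events that exactly one $i\in H_j$ has $\beta_i=1$,
\[
\E\big[|u_jv_j|;\ j\in T\big]\ge\delta(1-2/Q)\eta_j .
\]
If $j\notin T$, only indices $i\notin H_j$ contribute to $u_j$ and $v_j$. Let $X_j,X_j'$ be the contributions of those among them with $P_{ij}^2\le\delta/Q$. The others contribute variance at most $\delta\mu_j$, so
\[
\E\big[|u_jv_j|;\ j\notin T\big]\le\E|X_jX_j'|+2\delta\sqrt{\mu_j}.
\]
The vector $(X_j,X_j')/\sqrt\delta$ is a sum of independent centered vectors of norm at most $\sqrt{2/Q}$. Its covariance is $\nu_jI$ with $\nu_j\le P_{jj}-\eta_j\le1$, and its fourth moments are bounded. Lindeberg's theorem therefore gives $\E|X_jX_j'|=\delta(\frac2\pi\nu_j+o(1))$, uniformly in $j$.

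With $h=n/m\ge1/3$, we have $\sum_jP_{jj}=hm$ and $\sum_j\eta_j\ge h^2m$. Hence
\[
\E\Delta\ge\delta m\Big(\big(1+\tfrac2\pi\big)h^2-\tfrac2\pi h-o(1)\Big).
\]
Together with \eqref{eq:Dup}, this forces $h\le2/(\pi+2)+o(1)$.
\end{proof}

\section{Concluding Remarks}
Theorems \ref{thm:upper} and \ref{thm:lower} leave a gap between the exponents $1/2$ and $2$ in the order of $m_*(n,2)-2n$. They also do not locate the value of $L$ at which $(2+o(1))n$ measurements stop being enough. We have shown that they are enough for $L=o(\sqrt{\log n})$, and that they are not enough for $L=n^\alpha$ with any fixed $\alpha>0$. We do not claim that the constant $1+\pi/2$ is sharp.

The matrices in Theorems \ref{thm:one} and \ref{thm:upper} satisfy the inequality in \eqref{eq:arp} on the whole linear span of the products $u\odot v$. For them, the uncorrupted vector $|Ax_*|^2$ can therefore be found by linear programming. We make no claim about their stability under dense noise.

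The obstruction in Section \ref{sec:many} is specific to squared magnitudes. The paper \cite{ABH} also treats $f_1(x)=\norm{|Ax|-b}_1$, and for $f_1$ any fixed ratio $m/n=2+\eta>2$ allows a positive fraction of outliers under Assumption G. This is a consequence of \cite[Theorem 20]{BCMN}. That theorem and a union bound show that, with high probability, every submatrix $A'$ with $\lceil(2+\eta/2)n\rceil$ rows satisfies $\norm{|A'x|-|A'y|}\ge c(\eta)\sqrt m\,\phi$, where $\phi=\min\norm{x\pm y}$. Hence a fixed fraction of the entries of $|Ax|-|Ay|$ have modulus at least $c(\eta)\phi$, while any $sm$ entries have total modulus at most $C\sqrt s\,m\phi$. Thus, for $2<m/n<1+\pi/2$ fixed, a Gaussian matrix corrects a positive fraction of outliers with $f_1$, and no matrix does so with $f_2$.

\section{Appendix}\label{sec:app}

\noindent
{\bf Proof of Lemma \ref{lem:anti}}:
The ternary digits of $t$ are independent and uniform. Divide the first $4\lfloor D/4\rfloor$ of them into blocks of four. Suppose the block in positions $a+1,\dots,a+4$ is changed from $1111$ to $0000$, all other digits being arbitrary. The terms of $F$ change as follows.
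\begin{itemize}
\item Terms with $l\ge a+4$ are unchanged.
\item For $l<a$, the number $3^lt$ moves by at most $3^{l-a}/2$. These terms change by at most $\pi/2$ in total.
\item For $a\le l<a+4$, the number $3^lt$ is within $3^{l-a-4}/2$ of $1/2$ modulo $1$ before the change, and within $3^{l-a-4}$ of $0$ after it. The sum of these terms rises from at most $-4+\pi/2$ to at least $4-\pi$.
\end{itemize}
So $F$ increases by at least $8-2\pi>1$.

Call a block free if it is $0000$ or $1111$. By Chebyshev's inequality, at least $cD$ blocks are free except with probability $C/D$. Condition on the set of free blocks and on all digits outside them. The free blocks are then independent fair bits, and the bit patterns for which $F$ lies in a given interval of length $1$ form an antichain. By Sperner's theorem, their probability is at most $C/\sqrt D$.
\hfill$\square$

\medskip\noindent
{\bf Proof of Lemma \ref{lem:sep}}:
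For $1\le a\le D$ let $\omega_a$ be the integer nearest to $m/3^a$. Let $\Omega$ consist of $1,\omega_1,\dots,\omega_D$ and their doubles. Then $N(1)\le1/2$ and
\[
N(\omega_a)\le\sum_{l<a}3^{l-a}+\sum_{l<D}\frac{3^l}{2m}\le\frac34,
\]
so $N\le3/2$ on $\Omega$.

Represent $d$ by a nonzero integer with $|d|<m/2$. If $|d|\ge m/5$, then $\tn{d/m}\ge1/5$. Otherwise let $3^{a-1}$ be the largest power of $3$ dividing $d$. Then $3^a\le3|d|<m$, so $a\le D$, and
\[
\tn{\omega_ad/m}\ge\tn{d/3^a}-\frac{|d|}{2m}\ge\frac13-\frac1{10}>\frac15 .
\]
If the value obtained lies in $[1/5,1/4)$, doubling the frequency raises it to at least $2/5$.
\hfill$\square$

\medskip\noindent
{\bf Proof of Lemma \ref{lem:id}}:
For $u\in V$ we have $M(I-\Xi)u=u$, and for $u\in V^\perp$ we have $M(I+\Xi)u=-u$. Using $\gamma I=(I-\Xi)(I+\Xi)$, we find that $\gamma M-\Xi$ acts as $I$ on $(I-\Xi)V$ and as $-I$ on $(I+\Xi)V^\perp$. These two spaces are orthogonal complements, so $\gamma M-\Xi=2P-I$.

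The determinant $\det(I-S\Xi)$ is positive because $S\Xi$ has operator norm $r<1$. It is affine in each $\xi_i$, so its average over all signs equals its value $1$ at $\xi=0$.

Let $\Xi^0$ be $\Xi$ with $\xi_i$ replaced by $0$. Let $B=(S-\Xi^0)^{-1}$, with $i$th column $B_i$. The formulas for a rank-one update give
\[
\det(I-S\Xi)=\det(I-S\Xi^0)(1-\xi_iB_{ii}),\qquad M=B+\frac{\xi_iB_iB_i^T}{1-\xi_iB_{ii}} .
\]
Hence $\pi_\pm=(1\mp rB_{ii})/2$ and $M_i^\pm=B_i/(2\pi_\pm)$. In particular, $g_i=B_i/\norm{B_i}$ does not depend on $\xi_i$.

Taking norms in $SB_i=e_i+\Xi^0B_i$ gives $\norm{B_i}^2=1+r^2(\norm{B_i}^2-B_{ii}^2)$, that is,
\[
\gamma\norm{B_i}^2=1-r^2B_{ii}^2=4\pi_+\pi_- .
\]
Substituting this into
\[
\E_i\norm{M_i}^2=\frac{\norm{B_i}^2}{4\pi_+\pi_-},\qquad M^+-M^-=\frac{rB_iB_i^T}{2\pi_+\pi_-},\qquad\E_i\big[\xi_i\norm{M_i}Z\big]=\frac{r\norm{B_i}}2(Z^+-Z^-)
\]
proves \eqref{eq:id1}--\eqref{eq:id3}.
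\hfill$\square$

\medskip\noindent
{\bf Proof of Lemma \ref{lem:rad}}:
Assign the indices one at a time to whichever of two groups currently has the smaller sum of squares. The final sums differ by at most $\max c_i^2$, so each is at least $\nu=\frac12(\sum c_i^2-\max c_i^2)$. Let $X_1,X_2$ be the signed sums over the two groups.

Given $|X_1|$ and $|X_2|$, the variable $|X_1+X_2|$ takes the values $|X_1|+|X_2|$ and $\big||X_1|-|X_2|\big|$ with equal probability. Hence $\Var|X_1+X_2|\ge\E\min(X_1^2,X_2^2)$. Since $\E X_a^4\le3(\E X_a^2)^2$, the Paley--Zygmund inequality shows that $X_a^2\ge\nu/2$ with probability at least $1/12$. By independence, $\E\min(X_1^2,X_2^2)\ge\nu/288$.
\hfill$\square$

\medskip\noindent
{\bf Proof of Lemma \ref{lem:sum}}:
A geometric series of ratio $1/K$ is at most $4$ times its largest term. Thus the part $\sum\min(x,K\theta_t)\theta_t$ is at most $4xy$.

It remains to bound $\sum\min(x,K\theta_t)$ over $\theta_t<y$. The terms with $K\theta_t\le x$ sum to at most $4\min(x,Ky)$. At most one term has $\theta_t<x<K\theta_t$. It equals $x$, and in that case $x<Ky$. The terms with $\theta_t\ge x$ are at most $\theta_t$ each, so they sum to at most $4y$. Multiplying by $x$ and adding the first part gives the claim.
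\hfill$\square$

\end{document}
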